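# Sharp Lower Bounds on the Size of Convex-Concave Interpolants

Claude

*Autonomous unpublished manuscript*

MSC 2010: 65K15, 90C47, 41A29

Krivchenko, Gasnikov and Kovalev showed that $N$ first-order samples come from a convex-concave function exactly when they satisfy pairwise inequalities. Their interpolant is the value of a matrix game. We ask how much simpler an interpolant can be, measuring its size on the product of the convex hulls of the sampled $x$- and $y$-points. In fixed dimensions, the worst-case number of polynomial pieces of bounded degree (at least two) is $\Theta(N^{d})$ if $d_x=d_y=d$, and $\Theta(N^{\min(d_x,d_y)+1})$ otherwise. In unrestricted dimensions, both the number of pieces and the number of products $\varphi(x)\psi(y)$ needed in the coupling term are $\Theta(2^N/\sqrt N)$ in the worst case. An exponential bound on the coupling term persists for inverse-polynomially inexact interpolation and for smooth classes with $\mu_x<L_x$, $\mu_y<L_y$, $L_{xy}>0$. Finally, whatever rule selects the interpolant, evaluating it is at least as hard as computing the value of a matrix game.

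Keywords: saddle point, convex-concave functions, interpolation conditions, lower bounds, coupling rank, parametric linear programming

## 1. Introduction

We study the functions that appear in the saddle point problem

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}} f(x,y),\tag{1.1}$$

where $f$ is convex in $x$ and concave in $y$. A first-order method sees only finitely many samples $(x_i,y_i,g_i^x,g_i^y,f_i)$ of $f$.

The performance estimation (PEP) approach [1, 2] searches for a worst case among such samples. It relies on an interpolation theorem, which says which samples come from a function and supplies that function. For nonsmooth convex functions both parts are simple: the conditions are pairwise, and the maximum of the $N$ sampled affine functions is an interpolant in every dimension [2].

Krivchenko, Gasnikov and Kovalev [3] proved that the convex-concave conditions are just as simple:

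$$f_i\ge f_j+\langle g_j^x,x_i-x_j\rangle+\langle g_i^y,y_i-y_j\rangle\quad\text{for all }i,j.\tag{1.2}$$

Their interpolant, however, is

$$f(x,y)=\max_{z\in\operatorname{conv}\{g_j^x\}}\ \min_i\ \big[f_i+\langle z,x-x_i\rangle+\langle g_i^y,y-y_i\rangle\big],\tag{1.3}$$

which is the value of an $N\times N$ matrix game. One might hope to replace it by a function with few pieces. One might also hope for a function close in form to the bilinear-coupled class $p(x)+y^{\mathrm T}Bx-q(y)$ of [3], with a few nonlinear features in the coupling term. We determine how far either simplification can go.

Earlier work does not address this question. The subsequent paper [4] strengthens the necessary inequalities for smooth convex-concave functions. The cost of one particular $C^{1,1}$ interpolant is analyzed in [5]. Warin [6] approximates saddle functions by sums of convex-concave products and asks about their expressive power in higher dimension. It is classical that the value of a parametric linear program decomposes over optimal bases [7] and can have exponentially many pieces [8]. This concerns a given function, whereas a lower bound for interpolation must hold for *every* function consistent with the samples. We know of no earlier bounds of that kind for convex-concave interpolation.

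We obtain three groups of results. Size is always measured on $\operatorname{conv}\{x_i\}\times\operatorname{conv}\{y_i\}$.

- For every fixed pair of dimensions, we find the exact order of the worst-case number of polynomial pieces of bounded degree (Theorems 2 and 3).
- In unrestricted dimensions, we find that number within a factor of two, and the worst-case number of coupling features within a constant factor. Both are of order $2^N/\sqrt N$ (Theorem 4 and Corollary 1).
- We show that $m+n+1$ samples force every interpolant to compute the values of all solvable linear programs with a given $m\times n$ constraint matrix, up to scaling (Theorem 5). Hence no interpolation rule is essentially cheaper to evaluate than (1.3). The same samples give exponential bounds on the number of features for inexact interpolation and for nondegenerate smooth classes (Theorems 6 and 7).

These results do not affect the size of a PEP, which uses only (1.2). They concern the recovery of a function from its samples. Besides linear programming duality, the proofs borrow three known tools: Gale duality [9], simplex splines [10], and the trace norm method of communication complexity [11].

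## 2. Size of interpolants

### 2.1. Basic definitions

Let $S$ be the class of real-valued convex-concave functions on $\mathbb R^{d_x}\times\mathbb R^{d_y}$. We write $x^{(l)}$ for coordinates, $e_l$ for unit vectors and $\mathbf 1$ for the all-ones vector.

**Definition 1.** *A function $f\in S$ is an interpolant of the sequence $A=\{(x_i,y_i,g_i^x,g_i^y,f_i)\}_{i=1}^N$ if $f(x_i,y_i)=f_i$, $g_i^x\in\partial_xf(x_i,y_i)$ and $g_i^y\in\partial_yf(x_i,y_i)$ for all $i$. The sequence is interpolable if it has an interpolant. Its hull is $H=X\times Y$, where $X=\operatorname{conv}\{x_i\}$ and $Y=\operatorname{conv}\{y_i\}$.*

**Theorem 1** ([3, Theorem 1]). *A sequence is interpolable if and only if (1.2) holds. If, in addition, $\|g_i^x\|,\|g_i^y\|\le M$ for all $i$, then (1.3) is an interpolant that is $M$-Lipschitz in each of $x$ and $y$.*

We use two measures of size.

**Definition 2.** *The number of pieces of degree $D$ of $f$ is the least size of a family of polynomials of degree at most $D$ such that, at each point of $H$, $f$ equals one of them.*

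**Definition 3.** *The coupling rank of $f$ is the least $r$ such that*

$$f(x,y)=p(x)+\sum_{l=1}^r\varphi_l(x)\psi_l(y)-q(y)\quad\text{on }H\tag{2.1}$$

*for some functions $p,q,\varphi_l,\psi_l$.*

Either quantity may be infinite. We assume nothing about the shape of the pieces or the regularity of the functions in (2.1). A bilinear-coupled function has coupling rank at most $\min(d_x,d_y,N-1)$.

**Definition 4.** *$P_D(N,d_x,d_y)$ is the least $P$ such that every interpolable sequence of at most $N$ samples has an interpolant with at most $P$ pieces of degree $D$. The number $R(N,d_x,d_y)$ is defined in the same way for the coupling rank.*

Both numbers are symmetric in $d_x,d_y$, since we may exchange the variables and change the sign of $f$. They are nondecreasing in each dimension, since samples can be padded with zeros.

Multiplying all $f_i,g_i^x,g_i^y$ by a positive constant does not affect size. By Theorem 1, our lower bounds on $P_D$ and $R$ therefore also hold for samples of $M$-Lipschitz functions, for any $M>0$.

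### 2.2. Values forced by the samples

Each sample defines two affine functions,

$$a_i(y)=f_i+\langle g_i^y,y-y_i\rangle,\qquad b_i(x)=f_i+\langle g_i^x,x-x_i\rangle.$$

We call $(x_i,a_i)$ an *upper pair* and $(y_i,b_i)$ a *lower pair*. A function $f\in S$ is an interpolant exactly when $f(x_i,\cdot)\le a_i$ and $f(\cdot,y_i)\ge b_i$ for all $i$. Condition (1.2) says that the *slacks*

$$s_{ij}=a_i(y_j)-b_j(x_i)$$

are nonnegative.

**Lemma 1.** *Let $\nu,\lambda$ be probability vectors, $x=\sum_i\nu_ix_i$ and $y=\sum_j\lambda_jy_j$. Every interpolant satisfies*

$$\sum_j\lambda_jb_j(x)\le f(x,y)\le\sum_i\nu_ia_i(y).\tag{2.2}$$

*The two bounds differ by $\sum_{i,j}\nu_i\lambda_js_{ij}$.*

*Proof.* Concavity gives $f(x,y)\ge\sum_j\lambda_jf(x,y_j)\ge\sum_j\lambda_jb_j(x)$. Convexity gives the other bound. The formula for the difference holds because $a_i$ and $b_j$ are affine. □

It will be convenient to choose the upper and lower pairs separately.

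**Lemma 2.** *Consider finite families $(x_i,a_i)$ and $(y_j,b_j)$, with $a_i,b_j$ affine and all slacks nonnegative. Let $\mathcal E$ be a set of index pairs $(i,j)$ with $s_{ij}=0$ in which every $i$ and every $j$ occurs. Then these families are the upper and lower pairs of an interpolable sequence of $|\mathcal E|$ samples.*

*Proof.* For $(i,j)\in\mathcal E$ take the sample $(x_i,y_j,\nabla b_j,\nabla a_i,a_i(y_j))$. Since $a_i(y_j)=b_j(x_i)$, its pairs are $(x_i,a_i)$ and $(y_j,b_j)$. Theorem 1 applies. □

### 2.3. Upper bounds

We first establish the bounds that our examples will match. The interpolant below is Lipschitz, but its constant may exceed the $M$ of Theorem 1.

**Theorem 2.** *Consider an interpolable sequence of $N$ samples, and let $k=\min(\dim X,\dim Y)$. It has an interpolant with at most $\binom N{k+1}$ pieces of degree $2$ and with coupling rank at most $\binom Nk+k$. If $d_x=d_y=d\ge1$, this interpolant has at most $C_dN^d$ pieces of degree $2$, where $C_d$ depends only on $d$.*

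*Proof.* By symmetry, assume $k=\dim Y$. For $y\in Y$, let $\Lambda(y)$ be the set of probability vectors with $\sum_j\lambda_jy_j=y$, and put

$$\ell(x,y)=\max_{\lambda\in\Lambda(y)}\sum_j\lambda_jb_j(x).\tag{2.3}$$

If the points $y_j$, $j\in J$, are affinely independent, extend their barycentric coordinates to affine functions $\lambda_j^J$ on $\mathbb R^{d_y}$ and define

$$\beta_J(x,y)=\sum_{j\in J}\lambda_j^J(y)\,b_j(x).\tag{2.4}$$

*Pieces.* Program (2.3) has a basic optimal solution. So at each point of $H$ we have $\ell=\beta_J$ for some $J$ with $|J|=k+1$.

*Extension.* It follows that the continuous functions $\ell(x,\cdot)$, $x\in X$, have a common Lipschitz constant $K$ on $Y$. Increase $K$ so that $K\ge\|g_i^y\|$ for all $i$, and let

$$F(x,y)=\max_\lambda\Big[\sum_j\lambda_jb_j(x)-K\Big\|y-\sum_j\lambda_jy_j\Big\|\Big],$$

where $\lambda$ ranges over all probability vectors. Then $F=\ell$ on $H$. The bracket is affine in $x$ and jointly concave in $(\lambda,y)$, so $F\in S$.

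Taking $\lambda=e_j$ gives $F(\cdot,y_j)\ge b_j$. For any $\lambda$ and $y'=\sum_j\lambda_jy_j$, nonnegativity of the slacks gives

$$\sum_j\lambda_jb_j(x_i)-K\|y-y'\|\le a_i(y')-K\|y-y'\|\le a_i(y).$$

Hence $F(x_i,\cdot)\le a_i$, and $F$ is an interpolant.

*Coupling rank.* The case $k=0$ is trivial. Otherwise $\ell(x,\cdot)$ is the concave envelope of the values $b_j(x)$, so it is affine on the simplices of some triangulation of $Y$ with vertices among the $y_j$.

In the relative interior of $Y$, its distributional Hessian is therefore a linear combination of the measures $n_\sigma n_\sigma^{\mathrm T}\,dS_\sigma$. Here $\sigma$ runs over the $(k-1)$-simplices spanned by the $y_j$, $n_\sigma$ is a unit normal and $dS_\sigma$ is surface measure. There are at most $\binom Nk$ such measures, and only affine functions have zero Hessian.

Thus all functions $\ell(x,\cdot)$ and the constants lie in one space of dimension at most $\binom Nk+k+1$. Expanding in a basis that contains the constant $1$ gives the bound.

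*Equal dimensions.* Consider the polyhedron

$$\Pi=\{(x,u,t)\in\mathbb R^{2d+1}:\ t+\langle u,y_j\rangle\ge b_j(x)\text{ for all }j\}.$$

By duality, $\ell(x,y)=t+\langle u,y\rangle$ for some $(x,u,t)\in\Pi$. If $I$ is the set of constraints active at this point, complementary slackness gives $y\in\operatorname{conv}\{y_j:j\in I\}$. Fix $J\subset I$ that indexes an affine basis of these points. Then

$$\ell(x,y)=\sum_{j\in J}\lambda_j^J(y)\big(t+\langle u,y_j\rangle\big)=\beta_J(x,y).$$

So one polynomial for each face of $\Pi$ suffices. By the upper bound theorem [12], for fixed $n$ a polyhedron given by $N$ inequalities in $\mathbb R^n$ has $O(N^{\lfloor n/2\rfloor})$ faces. Here $n=2d+1$. □

### 2.4. Fixed dimensions

The following construction places the samples on the coordinate axes of the $y$-space, at widely separated scales. Each choice of one scale per axis forces a different piece.

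**Theorem 3.** *Let $d_x,d_y\ge1$. Put $m=d_x$ if $d_x=d_y$, and $m=\min(d_x,d_y)+1$ otherwise. For all integers $D\ge2$ and $N>m$,*

$$\Big\lfloor\frac{N-1}m\Big\rfloor^m\le P_D(N,d_x,d_y)\le C_mN^m,$$

*where $C_m$ depends only on $m$.*

*Proof.* The upper bound follows from Theorem 2. For the lower bound, symmetry and padding allow us to take $(d_x,d_y)=(m-1,m)$ and $N=mn+1$. When $m=1$ there is no variable $x$.

*The samples.* Let $T\ge3$ be a parameter. With $i,j$ ranging over $1,\dots,mn$, define

$$\omega(t)=\sum_j\min\{T^j,T^{-j}t\},\qquad\omega_i(t)=\sum_{j<i}T^j+t\sum_{j\ge i}T^{-j}.$$

We have $\omega\le\omega_i$, with equality at $t=T^{2i}$. Summing geometric series gives

$$\eta T^i\le\omega_i(\eta T^{2i})\le(\eta+4/T)\,T^i\qquad(0\le\eta\le1).\tag{2.5}$$

Number the coordinates of $y$ by $0,\dots,m-1$ and those of $x$ by $1,\dots,m-1$. Put $x^{(0)}=1-\sum_{l\ge1}x^{(l)}$. Then $x^{(0)},\dots,x^{(m-1)}$ are the barycentric coordinates for the points $v_0=0$ and $v_l=e_l$, $l\ge1$.

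For $0\le l<m$ and $i\in I_l=\{ln+1,\dots,(l+1)n\}$, take the upper and lower pairs

$$\big(v_l,\ y\mapsto\omega_i(y^{(l)})\big),\qquad\big(T^{2i}e_l,\ x\mapsto x^{(l)}\omega(T^{2i})\big).$$

Add the lower pair $(0,0)$ with index $0$. If $i,j$ belong to the same block $I_l$, then $s_{ij}=\omega_i(T^{2j})-\omega(T^{2j})\ge0$. In all other cases $s_{ij}=\omega_i(0)\ge0$. Since $s_{ii}=0$ and $s_{10}=0$, Lemma 2 gives an interpolable sequence of $mn+1$ samples. Let $f$ be any interpolant.

*Behavior on a box.* Fix $(i_0,\dots,i_{m-1})\in I_0\times\dots\times I_{m-1}$. For $(\xi,\eta)\in Q=[0,1/m]^{2m-1}$ put

$$x^{(l)}=\xi_lT^{i_0-i_l}\quad(l\ge1),\qquad y^{(l)}=\eta_lT^{2i_l}\quad(l\ge0).\tag{2.6}$$

Write $\xi_0=x^{(0)}$. As $i_l>i_0$ for $l\ge1$, we have $1-1/T\le\xi_0\le1$.

Apply Lemma 1 with $\nu_{i_l}=x^{(l)}$, $\lambda_{i_l}=\eta_l$ and $\lambda_0=1-\sum_l\eta_l$. These weights show that $(x,y)\in H$, and (2.5) gives

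$$\sum_{l\ge0}\xi_l\eta_l\le T^{-i_0}f(x,y)\le\sum_{l\ge0}\xi_l(\eta_l+4/T).$$

Since $\sum_{l\ge0}\xi_l\le2$, we obtain

$$\Big|T^{-i_0}f(x,y)-\eta_0-\sum_{l\ge1}\xi_l\eta_l\Big|\le8/T\quad\text{on }Q.\tag{2.7}$$

*Counting the pieces.* We need a weak form of the Remez inequality. There is a constant $C=C(m,n,D)$ with the following property: if a polynomial of degree at most $D$ is bounded in absolute value by $\varepsilon$ on a subset of $Q$ of relative measure at least $n^{-m}$, then its coefficients are bounded by $C\varepsilon$. Otherwise, after normalizing the coefficients and passing to a limit, we would get a nonzero polynomial whose zero set has positive measure. We now choose $T>\max(3,16C)$.

Suppose that $f$ has at most $n^m$ pieces of degree $D$. On each box (2.6), some piece $p$ equals $f$ on a set of relative measure at least $n^{-m}$. Let $c_0$ be the coefficient of $y^{(0)}$ in $p$, and for $l\ge1$ let $c_l$ be the coefficient of $x^{(l)}y^{(l)}$. The substitution (2.6) only rescales monomials, so (2.7) implies

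$$\tfrac12<T^{i_l}c_l<\tfrac32\qquad(l=0,\dots,m-1).$$

Because $T>3$, the polynomial $p$ determines every $i_l$. The $n^m$ boxes therefore require $n^m$ different pieces. □

### 2.5. High dimensions

The samples in Theorem 3 depend on $D$. In high dimensions a single sequence works for all degrees, and it also forces a large coupling rank. Its $x$-points form a Gale transform [9] of its $y$-points.

**Theorem 4.** *Let $d\ge1$, $N\ge d+3$, $d_y=d$ and $d_x=N-d-2$. There is an interpolable sequence of $N$ samples such that every interpolant has at least $\binom{N-1}{d+1}$ pieces, of any degree, and coupling rank at least $\binom{N-3}d$.*

*Proof. The samples.* Let $n=N-1$. Choose $y_1,\dots,y_n\in\mathbb R^d$ such that any $d+1$ of them are affinely independent, and every hyperplane through $d$ of $y_3,\dots,y_n$ strictly separates $y_1$ from $y_2$. To do so, choose $y_3,\dots,y_n$ first. Then place $y_1,y_2$ generically, far away in two opposite directions parallel to none of these hyperplanes. We write $Y_J=\operatorname{conv}\{y_j:j\in J\}$.

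Identify $\mathbb R^{d_x}$ with

$$E=\Big\{u\in\mathbb R^n:\ \sum_ju^{(j)}=0,\ \sum_ju^{(j)}y_j=0\Big\}.$$

Its orthogonal complement consists of the vectors $(a(y_j))_j$ with $a$ affine. Hence there are unique $x_i\in E$ and affine functions $a_i$ with

$$e_i=x_i+(a_i(y_j))_{j=1}^n.$$

Put $b_j(x)=-x^{(j)}$. Then $s_{ij}=1$ if $i=j$, and $s_{ij}=0$ otherwise. Add the upper pair $(x_0,a_0)=(0,0)$, whose slacks all vanish. Lemma 2 with

$$\mathcal E=\{(0,1),(1,2),\dots,(n-1,n),(n,1)\}$$

gives $N$ samples. Let $f$ be any interpolant. For $\nu\in\mathbb R^n$ write $x_\nu=\sum_i\nu_ix_i$ and $a_\nu=\sum_i\nu_ia_i$. Note that $x_\nu$ is the orthogonal projection of $\nu$ onto $E$.

*Pieces.* Let $J\subset\{1,\dots,n\}$ with $|J|=d+1$. The vectors $x_i$ with $1\le i\le n$, $i\notin J$, form a basis of $E$. Indeed, if $\nu$ vanishes on $J$ and $x_\nu=0$, then $\nu$ lists the values of an affine function that vanishes on $Y_J$, so $\nu=0$. Therefore

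$$H_J=\operatorname{conv}\big(\{0\}\cup\{x_i:i\notin J\}\big)\times Y_J$$

has nonempty interior. All slacks between its two factors vanish, so Lemma 1 gives $f=\beta_J$ on $H_J$, with $\beta_J$ as in (2.4). Any finite family of pieces has a member that equals $\beta_J$ on a set of positive measure, and hence contains $\beta_J$.

These polynomials are distinct. If $i\in J'\setminus J$, then

$$\beta_J(x_i,y_i)=\sum_{j\in J}\lambda_j^J(y_i)\,a_i(y_j)=a_i(y_i),\qquad\beta_{J'}(x_i,y_i)=b_i(x_i),$$

and these numbers differ by $s_{ii}=1$.

*The slices of $f$.* For $y\in Y$, define

$$c_\nu(y)=\min\Big\{\langle\nu,\lambda\rangle:\ \lambda\ge0,\ \sum_{j=1}^n\lambda_j=1,\ \sum_{j=1}^n\lambda_jy_j=y\Big\}.\tag{2.8}$$

Take an optimal basis $J$ with primal solution $\lambda$. Its reduced costs are $\nu'_j=\nu_j-a(y_j)$ for an affine function $a$. They are nonnegative and vanish on $J$, and $x_{\nu'}=x_\nu$.

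There are finitely many bases, so $\|\nu'\|_1\le1$ for all sufficiently small $\nu$, uniformly in $y$. For such $\nu$ we have $(x_\nu,y)\in H_J$, and

$$f(x_\nu,y)=\sum_j\lambda_jb_j(x_\nu)=a_\nu(y)-c_\nu(y).$$

In particular $f(0,\cdot)=0$ on $Y$. Suppose that (2.1) holds, and let $V$ be the span of $\psi_1,\dots,\psi_r$ and the affine functions on $Y$. Subtracting the slice at $x=0$ shows that $c_\nu\in V$ for small $\nu$. By positive homogeneity this holds for all $\nu$. It remains to find $\binom{n-2}d$ elements of $V$ that are independent modulo affine functions.

*Independent elements.* Let $U\subset\{3,\dots,n\}$ with $|U|=d$, and put $Z=U\cup\{1,2\}$. Choose $\nu$ zero on $Z$, and positive and generic elsewhere. Then $Z$ is the only set of $d+2$ indices on which $\nu$ agrees with an affine function of the $y_j$.

If $y\in Y_Z$, the minimizers in (2.8) are exactly the feasible vectors supported in $Z$. If $y\notin Y_Z$, complementary slackness confines all minimizers to one set of at most $d+1$ indices, so the minimizer is unique.

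The finite-dimensional space $V$ is closed under pointwise limits. It therefore contains

$$B_U(y)=\lim_{\varepsilon\downarrow0}\frac{2c_\nu(y)-c_{\nu+\varepsilon e_1}(y)-c_{\nu-\varepsilon e_1}(y)}{\varepsilon}=\max\lambda_1-\min\lambda_1,$$

where both extrema are over the minimizers in (2.8). This function vanishes outside $Y_Z$. Up to normalization, it is the simplex spline [10] with knots $y_j$, $j\in Z$.

On $Y_Z$, the function $\max\lambda_1$ is concave in $y$ and $\min\lambda_1$ is convex. Away from the hyperplanes through $d$ knots, the set of feasible bases is locally constant. There these functions are also, respectively, a maximum and a minimum of affine functions. So $B_U$ is locally affine away from those hyperplanes.

Choose a point $y_U^*$ in the relative interior of $Y_U$ that lies on no other hyperplane through $d$ of the $y_j$. By the previous paragraph, $B_{U'}$ is affine near $y_U^*$ whenever $U'\ne U$.

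Let $\delta$ be the affine function with $\delta=0$ on $Y_U$ and $\delta(y_1)=1$. Since $\delta(y_2)<0$, every feasible $\lambda$ supported in $Z$ has $\lambda_1\ge\delta(y)$. The simplices $Y_{U\cup\{1\}}$ and $Y_{U\cup\{2\}}$ cover a neighborhood of $y_U^*$, so there $\min\lambda_1=\max\{\delta,0\}$. This function is not concave near $y_U^*$, whereas $\max\lambda_1$ is. Hence $B_U$ is not affine near $y_U^*$.

The functions $B_U$ are thus independent modulo affine functions, and $r\ge\binom{n-2}d$. □

**Corollary 1.** *For $D\ge2$ and $N\ge4$,*

$$\frac12\binom N{\lfloor N/2\rfloor}\le\max_{d_x,d_y}P_D(N,d_x,d_y)\le\binom N{\lfloor N/2\rfloor},\qquad\max_{d_x,d_y}R(N,d_x,d_y)=\Theta\Big(\frac{2^N}{\sqrt N}\Big).$$

*If $N\to\infty$, $1\le d=o(N)$ and $d_x\ge N-d-2$, then*

$$P_D(N,d_x,d)=(1+o(1))\binom N{d+1},\qquad R(N,d_x,d)=(1+o(1))\binom Nd.$$

*Proof.* Compare Theorems 2 and 4. For the first statement take $d=\lfloor N/2\rfloor-1$ in Theorem 4, and note that $k<N$ in Theorem 2. □

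## 3. Interpolants and linear programming

### 3.1. Cost of evaluation

A function with many pieces can still be easy to evaluate, so we treat evaluation separately. For $B\in\mathbb R^{m\times n}$, $x\in\mathbb R^n$ and $y\in\mathbb R^m$, consider the dual pair of linear programs

$$v_B(x,y)=\max\{\langle x,z\rangle:\ Bz+z'=y,\ z,z'\ge0\}=\min\{\langle y,w\rangle:\ B^{\mathrm T}w-w'=x,\ w,w'\ge0\}.$$

**Definition 5.** *A point $(x,y)$ is admissible if these programs have optimal solutions with $\|z\|_1+\|z'\|_1\le1$ and $\|w\|_1+\|w'\|_1\le1$.*

Admissibility is only a normalization. If the programs are solvable at $(x,y)$, then $(\tau x,\tau y)$ is admissible for all small $\tau>0$, and $v_B(\tau x,\tau y)=\tau^2v_B(x,y)$.

**Theorem 5.** *For every $B\in\mathbb R^{m\times n}$ there is an explicit interpolable sequence $A(B)$ of $N=m+n+1$ samples such that every interpolant equals $v_B$ at all admissible points. These points lie in the hull.*

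*Proof.* Take the following pairs, numbered in the order shown.

| Index | Upper pair | Lower pair |
|---|---|---|
| $0$ | $(0,\ 0)$ | $(0,\ 0)$ |
| $j=1,\dots,n$ | $(-e_j,\ 0)$ | $(Be_j,\ x\mapsto x^{(j)})$ |
| $n+k$, $k=1,\dots,m$ | $(B^{\mathrm T}e_k,\ y\mapsto y^{(k)})$ | $(e_k,\ 0)$ |

The matrix of slacks is $\operatorname{diag}(0,1,\dots,1)$. Lemma 2 with $\mathcal E=\{(i,\,i+1\bmod N)\}$ defines $A(B)$.

At an admissible point take $\lambda=(\lambda_0,z,z')$ and $\nu=(\nu_0,w',w)$, where $\lambda_0,\nu_0$ complete the sums to one. These weights represent $y$ and $x$, and (2.2) becomes

$$\langle x,z\rangle\le f(x,y)\le\langle y,w\rangle.$$

Both ends equal $v_B(x,y)$. □

**Corollary 2.** *Fix any rule that assigns an interpolant $f_A$ to each interpolable rational sequence $A$, in all dimensions.*

1. *The value of a rational $m\times n$ matrix game can be found with one exact evaluation of $f_A$, for a sequence of $m+n+1$ samples, and $O((m+n)^2)$ further arithmetic operations and comparisons.*
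2. *Deciding whether $f_A(x,y)\ge0$, given $A$ and a rational point of its hull, is P-hard under logarithmic-space reductions.*

*Proof.* For the first statement, shift and scale the payoff matrix $B$ so that its entries lie in $[1,2]$. Then $v_B(\mathbf 1,\mathbf 1)=1/\operatorname{val}(B)$, where the row player maximizes. Optimal solutions satisfy $\|z\|_1=\|w\|_1\le1$, and all entries of $z',w'$ lie in $[0,1]$. So $(\mathbf 1/N,\mathbf 1/N)$ is admissible, and

$$f_{A(B)}(\mathbf 1/N,\mathbf 1/N)=\frac1{N^2\operatorname{val}(B)}.$$

For the second statement, we use that deciding the real feasibility of a system $Cz\le c$, $z\ge0$ with integer coefficients is P-hard [13]. The program

$$\max\{-t:\ Cz-t\mathbf 1\le c,\ z\ge0,\ t\ge0\}$$

is always solvable, and its value is nonnegative exactly when the system is feasible. By Cramer's rule, scaling by $\tau=2^{-\pi(L)}$ makes the corresponding point admissible, where $L$ is the input length and $\pi$ is a fixed polynomial. This point and the samples can be written in logarithmic space. □

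Conversely, (1.3) is the value of the game with entries $f_i+\langle g_j^x,x-x_i\rangle+\langle g_i^y,y-y_i\rangle$. Thus some interpolation rule can be evaluated in strongly polynomial time if and only if the values of matrix games can be computed in strongly polynomial time. In that case the rule (1.3) already has this property.

### 3.2. Inexact interpolation

Theorems 4 and 5 use samples for which many of the inequalities (1.2) are equalities. We now show that exponential coupling rank survives perturbation. It also cannot be avoided by summing arbitrarily many convex-concave terms of smaller rank. The models of [6], for comparison, are sums of convex-concave terms of coupling rank at most one.

**Definition 6.** *A function $f\in S$ $\varepsilon$-fits a sequence if, at every $(x_i,y_i)$, its value and some pair of its partial subgradients are each within $\varepsilon$ of $f_i$, $g_i^x$ and $g_i^y$, respectively.*

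**Theorem 6.** *Let $n=4k+2$, let $B$ be the $n\times n$ identity matrix with a row of ones appended, and let $N=2n+2$. Suppose that a finite sum $f=\sum_lh_l$ with $h_l\in S$ $N^{-4}$-fits $A(B)$. If $k$ exceeds an absolute constant, then some $h_l$ has coupling rank at least $2^{N/2}/N^9$. In particular, the bound holds for $f$ itself.*

*Proof.* We estimate one linear functional of $f$ from below and from above, following the trace norm method [11].

*Test points.* Let $s,t\in\{-1,1\}^n$ with $\langle\mathbf 1,s\rangle=0$. Put $\sigma=(\mathbf 1+s)/2$, $\rho=(\mathbf 1+t)/2$ and

$$x_s=\sigma/N,\qquad y_t=\big(\rho,\ \|\rho\|_1/2\big)/N.$$

Before division by $N$, the primal program maximizes $\langle\sigma,z\rangle$ subject to $0\le z\le\rho$ and $\|z\|_1\le\|\rho\|_1/2$. Since $\langle\sigma,\rho\rangle=\|\rho\|_1/2+\langle s,t\rangle/4$, we get

$$N^2v_B(x_s,y_t)=\min\Big\{\langle\sigma,\rho\rangle,\frac{\|\rho\|_1}2\Big\}=\frac{\|\rho\|_1}2+\frac{\langle s,t\rangle-|\langle s,t\rangle|}8.\tag{3.1}$$

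In the same scaling, $\|z\|_1+\|z'\|_1\le3n/2$. One of the dual solutions $(w,w')=((\sigma,0),0)$ and $(e_{n+1},\mathbf 1-\sigma)$ is optimal. So $(x_s,y_t)$ is admissible.

Both $X$ and $Y$ have diameter at most $\sqrt N$. On these sets, the affine functions given by the actual samples of $f$ differ from $a_i,b_j$ by at most $\delta=2N^{-7/2}$. Lemma 1, with the weights from Theorem 5, gives

$$|f(x_s,y_t)-v_B(x_s,y_t)|\le\delta.\tag{3.2}$$

Also, the slacks of the actual samples of $f$ sum to at most $N-1+2N^2\delta\le N$.

*Fourier matrices.* Write $\chi_U(t)=\prod_{j\in U}t^{(j)}$. For a function $h$ on $H$, define matrices

$$\widehat h[s,U]=2^{-n}\sum_th(x_s,y_t)\chi_U(t),\qquad W[s,U]=\chi_U(s),$$

where $U\subset\{1,\dots,n\}$ and $|U|=2k+2$. They have $n_1=\binom n{2k+1}$ rows and $n_2=\binom n{2k+2}$ columns. Terms that are affine in $t$ do not contribute to $\widehat h$. Since $W$ is a submatrix of a Hadamard matrix, its operator norm is at most $2^{n/2}$.

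*Lower estimate.* Let $\gamma$ be the Fourier coefficient of $t\mapsto|\langle\mathbf 1,t\rangle|$ at a set $U$ of size $2k+2$. Averaging first over two coordinates in $U$ gives $(|u+2|+|u-2|-2|u|)/4$, where $u$ is the sum of the other $4k$ coordinates. As $u$ is even, this is the indicator of $u=0$. Hence $2^{4k}\gamma$ is the coefficient of $\zeta^{2k}$ in $(1-\zeta)^{2k}(1+\zeta)^{2k}$, and

$$|\gamma|=2^{-4k}\binom{2k}k.$$

By (3.1), $\widehat{v_B}=-\gamma W/(8N^2)$. By (3.2) and Parseval's identity, each row of $\widehat f-\widehat{v_B}$ has norm at most $\delta$. Therefore

$$|\langle W,\widehat f\rangle|\ge n_1\sqrt{n_2}\,(\theta-\delta),\qquad\theta=\frac{|\gamma|\sqrt{n_2}}{8N^2}.\tag{3.3}$$

*Upper estimate.* Suppose that every $h_l$ has coupling rank at most $r$. Then $\widehat{h_l}$ has rank at most $r+1$.

By the sum rule for subdifferentials, the samples of $f$ split into samples of the $h_l$ at the same points. Let $\Sigma_l$ be the sum of all slacks of the samples of $h_l$. Slacks are nonnegative and additive, so $\sum_l\Sigma_l\le N$.

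The point $y_t$ is a convex combination of the sampled points $0,e_1,\dots,e_{n+1}$, with weights affine in $t$. Apply Lemma 1 to $h_l$ with these weights. For fixed $s$, it shows that $h_l(x_s,y_t)$ is within $\Sigma_l$ of a function affine in $t$. By Parseval's identity, each row of $\widehat{h_l}$ has norm at most $\Sigma_l$. The trace norm of $\widehat{h_l}$ is then at most $\sqrt{(r+1)n_1}\,\Sigma_l$. Summing over $l$ gives

$$|\langle W,\widehat f\rangle|\le2^{n/2}\sqrt{(r+1)n_1}\;N.\tag{3.4}$$

*Comparison.* By Stirling's formula, $n_1,n_2=\Theta(2^nN^{-1/2})$ and $|\gamma|=\Theta(2^{-n/2}N^{-1/2})$. Thus $\theta=\Theta(N^{-11/4})$ and $\delta=o(\theta)$. For large $k$, (3.3) and (3.4) give

$$r+1\ge\frac{n_1n_2(\theta-\delta)^2}{2^nN^2}=\Omega\big(2^{N/2}N^{-17/2}\big),$$

which proves the claim. □

The proof only needs the $h_l$ to be convex-concave on a product of open convex sets that contains $H$.

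### 3.3. Smooth strongly-convex-strongly-concave functions

We finish with the general smooth class $S_{\mu_x\mu_yL_xL_yL_{xy}}$ of [3]. Its members are differentiable, $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$. The gradient $\nabla_xf$ is $L_x$-Lipschitz in $x$, the gradient $\nabla_yf$ is $L_y$-Lipschitz in $y$, and each is $L_{xy}$-Lipschitz in the other variable.

Exact conditions are given in [3] for its separable and bilinear-coupled subclasses. The next result shows that a polynomial number of nonlinear features in the coupling term would still not account for all samples of the full class.

**Theorem 7.** *Let $0\le\mu_x<L_x$, $0\le\mu_y<L_y$ and $L_{xy}>0$. Let $N\equiv6\pmod8$ be sufficiently large, $d_x=N/2-1$ and $d_y=N/2$. There are $N$ samples of a function in $S_{\mu_x\mu_yL_xL_yL_{xy}}$ such that every interpolant in this class has coupling rank at least $2^{N/2}/N^9$.*

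*Proof.* We first construct a smooth function that $N^{-4}$-fits the sequence $A(B)$ of Theorem 6. Add to its values and gradients those of $\eta(\|x\|^2-\|y\|^2)/2$, with $\eta>0$ so small that each changes by at most $N^{-4}$. The slack between samples $i$ and $j$ increases by

$$\tfrac\eta2\big(\|x_i-x_j\|^2+\|y_i-y_j\|^2\big).$$

The sampled points are distinct, so all slacks between different samples are now positive.

Replace each sample by the samples of its tangent affine function at the vertices of a small cube centered at $(x_i,y_i)$. Slacks within one cube vanish. Slacks between different cubes remain positive if the cubes are small enough. Theorem 1 gives a Lipschitz interpolant, and by Lemma 1 it equals the tangent function on each cube.

Convolve this interpolant with a smooth even probability density of sufficiently small support. The result is a smooth function $g\in S$ with bounded second derivatives. Its values and gradients at the centers of the cubes are unchanged, so it $N^{-4}$-fits $A(B)$.

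Let $G(x,y)=(\mu_x\|x\|^2-\mu_y\|y\|^2)/2$. For small $\tau>0$, the function $G+\tau g$ belongs to $S_{\mu_x\mu_yL_xL_yL_{xy}}$. Take its samples at the $N$ points of $A(B)$. If $F$ is any interpolant in the same class, then $(F-G)/\tau$ belongs to $S$ and $N^{-4}$-fits $A(B)$. It has the same coupling rank as $F$, so Theorem 6 applies. □

Two questions remain open. When both dimensions are fixed, we have found the order of the number of pieces but not of the coupling rank, for which Theorem 2 gives only $O(N^{\min(d_x,d_y)})$. We also do not know whether other samples can raise the exponent $N/2$ in Theorems 6 and 7 to the exponent $N$ of Corollary 1.
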